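# Completeness and Complexity for a Logic of Knowledge, Justifications and Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the soundness and completeness theorem for Genco's first-order logic of knowledge and justifications. That theorem does not cover the trust operator, and it fails for some infinite sets of hypotheses, including one of the theories of λ-reduction for which it is intended. We interpret trust as the existence of one justification that works at every state the agent considers possible, and give a calculus with trust that is sound and complete for finite sets of hypotheses. One infinitary rule makes it complete for all sets. A one-premiss form of that rule suffices for sets closed under substitution, which include Genco's theories of reduction. For prenex $\forall^*\exists^*$ formulae, the calculus is complete for finite models and derivability is 3EXPTIME-complete. For quantifier-free formulae, derivability is 2EXPTIME-complete, against PSPACE-complete when trust is absent and the number of agents is fixed and at least two.

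**Keywords:** Epistemic logic, justification logic, trust, completeness, finite models, complexity.

## 1 Introduction

A user receives a program with two test reports. She knows that one of them establishes that the program is safe, but not which. She therefore knows that there is evidence for its safety, and yet she has no piece of evidence to rely on. Whether she trusts the program depends on which of these we take trust to require. The choice turns out to have a large effect on how hard it is to reason about trust.

Genco [1] introduced a logic in which such questions can be posed. It combines first-order S5 knowledge with justification formulae $j:A$, takes λ-terms as its terms, and lets identity vary between states. His main theorem states that a natural deduction calculus is sound and complete for a frame semantics. He then adds rules for a trust operator and infinite theories describing computation, and leaves the metatheory of trust to future work.

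The theorem does not reach either addition. Trust has no truth clause in [1], and its rules derive an invalid sequent of the original language. Completeness is stated for arbitrary hypotheses, but it fails for the theory of many-step reduction.

Our aim is a completeness theorem that covers both. We read trust as the rules of [1] suggest: $a$ trusts that $A$ when, for some $j$, $a$ knows that $j:A$. We also add an operator expressing that $A$ has some justification, so that the weaker attitude of our user can be expressed too. For this language we prove the following.

1. A finitary calculus is sound and complete for every set of hypotheses from which infinitely many variables are absent, and so for every finite set. One further finitary rule gives completeness for sets closed under substitution. Its infinitary form gives completeness for all sets (Theorem 2), which no effective calculus can do (Proposition 3).
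2. Every underivable prenex $\forall^*\exists^*$ formula has a countermodel with finitely many states and objects, with explicit bounds (Theorem 3).
3. Derivability is 3EXPTIME-complete for these formulae and 2EXPTIME-complete for quantifier-free ones, already with one agent. For quantifier-free formulae with only the weaker attitude, it is PSPACE-complete for any fixed number of at least two agents (Theorem 4).

The method behind the infinitary rule is classical [2–4]. The main work lies in the last two results. Trust quantifies over infinitely many terms, and a countermodel must defeat all of them with finitely many states. The closest earlier system with such an operator, the logic of knowing why [5], has no justification terms in its language. Section 5.1 compares the two and credits the techniques we use.

**Structure of the Article.** Section 2 presents the language, the calculi and the semantics. Section 3 shows why the calculus of [1] must be changed. Section 4 proves soundness, completeness, and completeness for finite models. Section 5 discusses related work, applies the results to theories of computation, and determines the complexity of derivability. The longer complexity proofs are in the Appendix.

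## 2 An Epistemic Logic with Trust

### 2.1 The Language

There are countably many predicate symbols $P$ and agent names $a$. Terms and formulae are given by

$$t,s,j,k ::= x \mid ts \mid \lambda x.t \mid\ !t$$

$$A,B,C ::= \bot \mid t\doteq s \mid P(t_1,\dots,t_n) \mid A\to B \mid A\wedge B \mid \forall\xi.A \mid \mathrm K_aA \mid j:A \mid \mathrm T_aA \mid \mathrm JA .$$

Without $\mathrm T$ and $\mathrm J$ this is the language of [1], which we call the *original language*. The other connectives, $\top$ and $\exists$ are defined classically. We omit the superscript of Genco's $\mathrm T^t_a$, since his rules allow it to be exchanged for any other term occurring in the formula.

The terms at the places of $P$ and $\doteq$ are *arguments*, and the term $j$ in $j:A$ is an *index*. In [1], a quantifier binds only whole arguments. It never binds inside a compound term or an index. To make this visible we write quantified variables as $\xi,\eta$. They stand only at argument places and never occur free in a formula. Instantiation is written $A[t/\xi]$. We identify terms, and also formulae, that differ only in the names of bound variables.

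An occurrence of an argument is *exposed* if it is not in the scope of $\mathrm K$, $\mathrm T$, $\mathrm J$ or an index. We write $A\rhd_{t,s}B$ if $B$ results from $A$ by replacing some exposed occurrences of $t$ by $s$. This is the relation between $C(t/x)$ and $C(s/x)$ in [1].

A *substitution* $\sigma$ maps variables to terms and acts on terms without capture. For any map $f$ from terms to terms, $A^{f,\sigma}$ results from $A$ by replacing each argument $t$ by $f(t)$ and each index $j$ by $j\sigma$. We write $A\sigma$ when $f(t)=t\sigma$ for all $t$, and $A^f$ when $\sigma$ is the identity. A variable is *absent* from a formula if it is not free in any of its arguments or indices.

**Definition 1 (Instances).** The *existential formulae* $X$ are $\mathrm T_aA$ and $\mathrm JA$. Their *body* is $A$, and their instances are

$$(\mathrm T_aA)\langle j\rangle=\mathrm K_a\,j:A,\qquad (\mathrm JA)\langle j\rangle=j:A .$$

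The *universal formulae* $V$ are $\forall\xi.A$ and the negations $\neg X$ of existential formulae. Their instances $V\langle t\rangle$ are $A[t/\xi]$ and $\neg (X\langle t\rangle)$, respectively.

The *rank* of a formula is its number of logical operators, counting $\mathrm J$ twice and $\mathrm T_a$ three times. An instance has lower rank than the formula it instantiates.

### 2.2 The Calculus

Genco's calculus $\mathsf G$ derives sequents $\Gamma\Rightarrow A$ with $\Gamma$ finite. It has the classical natural deduction rules, with weakening and contraction. Its rule ($\forall$I) infers $\Gamma\Rightarrow\forall\xi.A$ from $\Gamma\Rightarrow A[x/\xi]$ when $x$ is not an argument in $\Gamma$ or $\forall\xi.A$. It also has the following rules, in which the hypotheses of the premisses are collected in the conclusion and are not shown.

- *Identity.* Reflexivity, symmetry and transitivity. From $t\doteq s$ and $A$ infer $B$, if $A\rhd_{t,s}B$.
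- *Knowledge.* From $\mathrm K_a(A\to B)$ and $\mathrm K_aA$ infer $\mathrm K_aB$. From $\mathrm K_aA$ infer $A$. From $\neg\mathrm K_aA$ infer $\mathrm K_a\neg\mathrm K_aA$.
- *Justifications.* From $j:(A\to B)$ and $k:A$ infer $jk:B$. From $j:A$ infer $A$, and infer $!j:j:A$. From $j:A$ and either $k:t\doteq s$ or $k:s\doteq t$ infer $j:B$, if $A\rhd_{t,s}B$.

Finally, necessitation infers $\mathrm K_a\Gamma\Rightarrow\mathrm K_aA$ from $\mathrm K_a\Gamma\Rightarrow A$.

The calculus $\mathsf{GT}$ consists of these rules, over the whole language, and two rules for existential formulae:

$$\frac{\Gamma\Rightarrow X\langle j\rangle}{\Gamma\Rightarrow X}\ (\mathrm{XI})\qquad\qquad\frac{\Gamma\Rightarrow X\qquad \Delta,X\langle x\rangle\Rightarrow C}{\Gamma,\Delta\Rightarrow C}\ (\mathrm{XE})$$

In (XE), $x$ must not be free in any index of $\Delta$, $X$ or $C$. We write $\Sigma\vdash A$ if $\Gamma\Rightarrow A$ is derivable in $\mathsf{GT}$ for some finite $\Gamma\subseteq\Sigma$.

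For infinite sets of hypotheses we need one more rule. *Contexts* are given by $N::=C\to\sharp\mid C\to\mathrm K_aN$, and $N(A)$ is the result of putting $A$ for $\sharp$. Let $Z$ be an infinite set of variables. The rule comes in two forms:

$$\frac{N(V\langle t\rangle)\ \text{ for every term } t}{N(V)}\ (\omega)\qquad\qquad\frac{N(V\langle z\rangle)}{N(V)}\ (\mathrm{gen}_Z)$$

In $(\mathrm{gen}_Z)$, the variable $z$ must belong to $Z$ and be absent from $N(V)$.

**Definition 2 (Derivability from theories).** We write $\Sigma\vdash_\omega A$ if $A$ belongs to the least superset of $\Sigma$ closed under $\vdash$ and $(\omega)$. The relation $\Sigma\vdash_ZA$ is defined likewise with $(\mathrm{gen}_Z)$.

A *$Z$-substitution* moves only finitely many variables, all in $Z$. The set $\Sigma$ is *$Z$-schematic* if $A\sigma\in\Sigma$ for all $A\in\Sigma$ and all $Z$-substitutions $\sigma$.

### 2.3 The Semantics

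The models are those of [1], except that evidence may also concern the new formulae.

**Definition 3 (Evidence function).** An *evidence function* $e$ maps terms to sets of formulae so that:

- (E1) if $A\in e(j)$, then $j:A\in e(!j)$;
- (E2) if $A\to B\in e(j)$ and $A\in e(k)$, then $B\in e(jk)$;
- (E3) if $A\in e(j)$, $A\rhd_{t,s}B$, and $t\doteq s$ or $s\doteq t$ is in some $e(k)$, then $B\in e(j)$.

Any assignment of formulae to terms is included in a least evidence function.

**Definition 4 (Model).** A *model* has a non-empty set $W$ of states, an equivalence relation $R_a$ on $W$ for each agent, a preorder $R_\gamma$ on $W$, a domain $U$, and a surjection $I$ from terms to $U$. Each state $w$ interprets $\doteq$ by an equivalence relation on $U$, and the predicate symbols by relations that respect it. Each state also has an evidence function $E_w$, subject to two conditions:

- (M1) if $wR_\gamma v$, then $E_w(j)\subseteq E_v(j)$;
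- (M2) if $A[t/\xi]\in E_w(j)$ and $I(t)=I(s)$, then $A[s/\xi]\in E_w(j)$.

A model is *plain* if $U$ is the set of terms and both $I$ and $R_\gamma$ are identities. In that case (M1) and (M2) hold automatically.

**Definition 5 (Truth).** Atomic formulae and connectives are evaluated as usual. By recursion on rank:

- $w\Vdash\forall\xi.A$ iff $w\Vdash A[t/\xi]$ for every term $t$;
- $w\Vdash\mathrm K_aA$ iff $v\Vdash A$ whenever $wR_av$;
- $w\Vdash j:A$ iff $A\in E_w(j)$ and $v\Vdash A$ whenever $wR_\gamma v$;
- for existential $X$, $w\Vdash X$ iff $w\Vdash X\langle j\rangle$ for some term $j$.

We write $\Sigma\vDash A$ if every state that verifies $\Sigma$, in any model, verifies $A$.

Only the last clause is new. Every model of [1] is a model in our sense, and deleting the new formulae from the evidence sets turns our models into his. The two consequence relations therefore agree on the original language.

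Induction on $N$ gives

$$w\Vdash N(V)\quad\text{iff}\quad w\Vdash N(V\langle t\rangle)\text{ for every term }t.\tag{1}$$

## 3 Limits of the Original Calculus

The trust rules in [1, Section 5.2] are (XI) for $\mathrm T_a$ and a rule that infers $\Delta\Rightarrow\mathrm K_a\,x:B$ from $\Delta\Rightarrow\mathrm T_aB$ for a fresh $x$. The second is meant to name an unknown justification, but nothing prevents that name from remaining in the final conclusion.

**Proposition 1.** *No truth clause for $\mathrm T_a$ makes these two rules sound over the models of [1].*

*Proof.* For distinct variables $x,y,z$, they derive $\mathrm K_a\,y:P(z)\Rightarrow\mathrm K_a\,x:P(z)$, which does not contain $\mathrm T_a$. Take a plain model with one state, at which $P$ holds of everything. Let $E(j)$ be empty if $x$ is free in $j$, and the set of all formulae otherwise. This is an evidence function, and the model refutes the sequent. ∎

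Next, let $\Sigma_{\mapsto^*}$ be the theory of [1] consisting of the atomic formulae $t\mapsto^*s$ such that $t$ β-reduces to $s$ in zero or more steps.

**Proposition 2.** *We have $\Sigma_{\mapsto^*}\vDash\forall\xi.\,\xi\mapsto^*\xi$, but this formula is not derivable from $\Sigma_{\mapsto^*}$ in $\mathsf G$ or $\mathsf{GT}$.*

*Proof.* Every instance of the formula belongs to the theory. Given a finite part of the theory, take a one-state plain model with syntactic identity in which $\mapsto^*$ holds only of the pairs in that part. The formula is false there, so soundness (Theorem 1 below) applies. ∎

Thus the completeness theorem of [1] needs a restriction on the hypotheses. Its proof uses new variables as witnesses, and an infinite set may leave none. The usual argument for ω-logic shows that no effective repair works for all theories.

**Proposition 3.** *There is a decidable set of atomic formulae whose set of consequences is $\Pi^1_1$-hard.*

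*Proof.* Enumerate the terms computably and without repetition as $t_0,t_1,\dots$, and let $\Sigma=\{\mathrm{Succ}(t_n,t_{n+1})\mid n\in\mathbb N\}$. Let $C$ be a first-order formula saying that:

- $\mathrm{Succ}$ is an injective function whose range omits $t_0$;
- two ternary predicates are the graphs of functions satisfying the recursion equations for addition and multiplication.

At a state verifying $\Sigma$ and $C$, the $t_n$ are pairwise non-identical and exhaust the domain. The quotient by $\doteq$ is therefore the standard model of arithmetic. Every expansion of that model by a unary predicate $P$ arises in this way. So, for arithmetical $\theta$, the statement $\forall Y\,\theta(Y)$ is true iff $\Sigma\vDash C\to\theta(P)$. ∎

## 4 Soundness and Completeness

### 4.1 The Soundness of the Calculi

A sequent $\Gamma\Rightarrow A$ is *valid* if $\Gamma\vDash A$.

**Lemma 1.** *All rules of $\mathsf{GT}$ other than ($\forall$I) and (XE) preserve validity. For every state $w$, the map $j\mapsto\{A\mid w\Vdash j:A\}$ is an evidence function.*

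*Proof.* The classical rules, the equivalence rules for $\doteq$, the S5 rules and (XI) are immediate.

Suppose that $w\Vdash t\doteq s$ and $A\rhd_{t,s}B$. Then $w\Vdash A$ iff $w\Vdash B$, by induction on rank. The atomic case holds by Definition 4. The connective cases are immediate, and the quantifier case holds because instantiation preserves $\rhd_{t,s}$. In the remaining cases $A=B$. This covers the replacement rule.

Applying the same fact at each $R_\gamma$-successor, together with (E3), covers the rules for justified identities. Application follows from (E2), and the rule from $j:A$ to $A$ from reflexivity. The rule for $!$ follows from (E1), (M1) and transitivity. The second claim restates the validity of these justification rules. ∎

**Lemma 2.** *If $e$ is an evidence function, so is $j\mapsto\{A\mid A^{f,\sigma}\in e(j\sigma)\}$.*

*Proof.* Substitutions commute with application and $!$, and $A\rhd_{t,s}B$ implies $A^{f,\sigma}\rhd_{f(t),f(s)}B^{f,\sigma}$. ∎

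**Theorem 1 (Soundness).** *If $\Gamma\Rightarrow A$ is derivable in $\mathsf{GT}$, then $\Gamma^{f,\sigma}\vDash A^{f,\sigma}$ for all $f$ and $\sigma$.*

*Proof.* We use induction on the derivation. Except for ($\forall$I) and (XE), the operation $(\cdot)^{f,\sigma}$ sends instances of a rule to instances of the same rule, and Lemma 1 applies.

For ($\forall$I) with variable $x$, take any term $t$ and change $f$ so that it sends $x$ to $t$. This does not change the image of $\Gamma$. The inductive hypothesis gives $\Gamma^{f,\sigma}\vDash A^{f,\sigma}[t/\xi]$.

For (XE), let $w$ verify $\Gamma^{f,\sigma}$ and $\Delta^{f,\sigma}$. By the first premiss, $w\Vdash X^{f,\sigma}\langle j\rangle$ for some $j$. Change $\sigma$ so that it sends $x$ to $j$. The images of $\Delta$, $X$ and $C$ do not change, and the image of $X\langle x\rangle$ becomes $X^{f,\sigma}\langle j\rangle$. The second premiss gives $w\Vdash C^{f,\sigma}$. ∎

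**Corollary 1.** *If $\Sigma\vdash_\omega A$, then $\Sigma\vDash A$. If $\Sigma$ is $Z$-schematic and $\Sigma\vdash_ZA$, then $\Sigma\vDash A$.*

*Proof.* The first claim follows from Theorem 1 and (1).

For the second, let $\Theta$ be the set of formulae $B$ such that $\Sigma\vDash B\sigma$ for every $Z$-substitution $\sigma$. It includes $\Sigma$, and it is closed under $\vdash$ by Theorem 1. Suppose that $N(V\langle z\rangle)\in\Theta$, with $z\in Z$ absent from $N(V)$. Given a $Z$-substitution $\sigma$ and a term $t$, change $\sigma$ so that it sends $z$ to $t$. This yields $\Sigma\vDash(N\sigma)((V\sigma)\langle t\rangle)$. As $t$ is arbitrary, (1) gives $\Sigma\vDash N(V)\sigma$. So $\Theta$ is closed under $(\mathrm{gen}_Z)$ and contains $A$. ∎

### 4.2 The Completeness of the Calculi

Call a set *closed* if it is closed under $\vdash$ and $(\omega)$. We build a canonical model from closed sets, so that witnesses come from the terms already available. Put

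$$\Theta+B=\{A\mid B\to A\in\Theta\},\qquad \mathrm K_a^-\Theta=\{A\mid\mathrm K_aA\in\Theta\}.$$

**Lemma 3.** *If $\Theta$ is closed, so are $\Theta+B$ and $\mathrm K_a^-\Theta$. The set $\Theta+B$ includes $\Theta\cup\{B\}$, and it is consistent iff $\neg B\notin\Theta$.*

*Proof.* Closure under $\vdash$ and the last sentence follow from the classical and S5 rules. For $(\omega)$, note that $B\to N(A)$ is equivalent to $N'(A)$, where $N'$ conjoins $B$ to the first antecedent of $N$. Likewise $\mathrm K_aN(A)$ is equivalent to $N''(A)$, where $N''=\top\to\mathrm K_aN$. Apply $(\omega)$ in $\Theta$ with these contexts. ∎

**Lemma 4.** *Every consistent closed set is included in a maximally consistent closed set.*

*Proof.* Enumerate the formulae as $B_n$, and the pairs of a context and a universal formula as $(N_n,V_n)$. We build an increasing chain of consistent closed sets by Lemma 3.

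At stage $n$, add $B_n$ or $\neg B_n$ consistently. If the resulting set does not contain $N_n(V_n)$, then by closure it omits $N_n(V_n\langle t\rangle)$ for some $t$. In that case add $\neg N_n(V_n\langle t\rangle)$.

The union of the chain is maximally consistent. For each instance of $(\omega)$, it contains the conclusion or the negation of a premiss. Hence it is closed. ∎

**Definition 6 (Canonical model).** The canonical model is the plain model whose states are the maximally consistent closed sets. We put $wR_av$ iff $\mathrm K_a^-w\subseteq v$. An atomic formula holds at $w$ iff it belongs to $w$, and $E_w(j)=\{A\mid j:A\in w\}$.

The S5 rules make $R_a$ reflexive and Euclidean. The identity rules give the conditions on $\doteq$ and the predicates, and the justification rules give (E1)–(E3). So this is a model, provided that it has a state.

**Lemma 5 (Truth lemma).** *In the canonical model, $w\Vdash A$ iff $A\in w$.*

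*Proof.* We use induction on rank. Atoms and connectives are immediate.

We have $\forall\xi.B\in w$ iff all its instances are in $w$, by $\forall$-elimination and $(\omega)$ with the context $\top\to\sharp$. Similarly, $X\in w$ iff some $X\langle j\rangle$ is in $w$, by (XI) and by $(\omega)$ applied to $\neg X$. The inductive hypothesis settles both cases.

Next, $w\Vdash j:B$ iff $j:B\in w$ and $B\in w$. The second condition follows from the first.

Finally, if $\mathrm K_aB\in w$, then $B$ belongs to every $R_a$-successor of $w$. If $\mathrm K_aB\notin w$, then $\mathrm K_a^-w+\neg B$ is consistent and closed by Lemma 3. Lemma 4 extends it to a successor that omits $B$. ∎

To return to the finitary calculus, we show that it can generalise inside any context. This uses the symmetry of $R_a$.

**Lemma 6.** *If $z$ is absent from $\Sigma$ and from $N(V)$, and $\Sigma\vdash N(V\langle z\rangle)$, then $\Sigma\vdash N(V)$.*

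*Proof.* Only finitely many hypotheses are used, and we can conjoin them to the first antecedent of $N$. So we may assume that $\Sigma$ is empty. In S5,

$$\vdash C\to\mathrm K_aB\quad\text{iff}\quad\vdash\neg\mathrm K_a\neg C\to B .$$

From left to right, contraposition, necessitation and negative introspection give $\neg\mathrm K_a\neg C\to\mathrm K_aB$, and $\mathrm K_aB$ implies $B$. From right to left, necessitation gives $\mathrm K_a\neg\mathrm K_a\neg C\to\mathrm K_aB$, and $C$ implies the antecedent.

Apply this equivalence to each knowledge operator on the path to $\sharp$, conjoining antecedents after each step. We obtain a formula $C_N$, from which $z$ is absent, such that for every $B$,

$$\vdash N(B)\quad\text{iff}\quad\vdash C_N\to B .$$

Hence $C_N\Rightarrow V\langle z\rangle$ is derivable. If $V=\forall\xi.B$, then ($\forall$I) gives $C_N\Rightarrow V$. If $V=\neg X$, then (XE), applied to $X\Rightarrow X$ and $C_N,X\langle z\rangle\Rightarrow\bot$, gives the same sequent after an implication introduction. Therefore $\vdash N(V)$. ∎

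**Theorem 2 (Soundness and completeness).** *Let $\Sigma$ be any set of formulae and $A$ any formula.*

1. *$\Sigma\vDash A$ iff $\Sigma\vdash_\omega A$.*
2. *If $\Sigma$ is $Z$-schematic, then $\Sigma\vDash A$ iff $\Sigma\vdash_ZA$.*
3. *If infinitely many variables are absent from $\Sigma$, in particular if $\Sigma$ is finite, then $\Sigma\vDash A$ iff $\Sigma\vdash A$.*

*The same holds for the original language with $\mathsf G$ in place of $\mathsf{GT}$.*

*Proof.* Soundness is Theorem 1 and Corollary 1.

Let $\Theta$ be any closed superset of $\Sigma$ with $A\notin\Theta$. By Lemmas 3 and 4, $\Theta+\neg A$ is included in a canonical state. By Lemma 5, this state verifies $\Sigma$ and falsifies $A$. So every closed superset of $\Sigma$ contains all consequences of $\Sigma$.

It remains to see that, in each case, the derivable formulae form a closed set. In case 1 this is the definition. In case 2, one of the premisses of any instance of $(\omega)$ has the form required by $(\mathrm{gen}_Z)$, because $Z$ is infinite. In case 3, one of them has the form required by Lemma 6.

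For the original language, omit all cases concerning existential formulae. ∎

In particular, $\mathsf{GT}$ is conservative over $\mathsf G$. The valid part of Genco's theorem for finite hypotheses is case 3 in the original language.

### 4.3 Completeness for Finite Models

We first treat a quantifier-free formula $A_0$ of length $n$. Let $S$ be its set of subformulae, where $B$ counts as a subformula of $j:B$, $\mathrm T_aB$ and $\mathrm JB$. Let $\mathcal X$ be the set of existential formulae in $S$. For each $X\in\mathcal X$, take two *new* variables $x_X$ and $x'_X$, all distinct and absent from $A_0$.

For $\tau\subseteq S$, let $e_\tau$ be the least evidence function such that

- $B\in e_\tau(j)$ whenever $j:B\in\tau$;
- $B\in e_\tau(x_X)$ whenever $X\in\tau\cap\mathcal X$ has body $B$.

The map that sends terms with a free variable $x'_X$ to $\emptyset$, and all other terms to the set of all formulae, is an evidence function satisfying these conditions. Hence

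$$e_\tau(j)=\emptyset\ \text{ whenever some }x'_X\text{ is free in }j.\tag{2}$$

**Definition 7 (Type).** A set $\tau\subseteq S$ is a *type* if the following hold.

- (T1) It omits $\bot$ and respects the truth tables of $\to$ and $\wedge$ on $S$.
- (T2) It contains $B$ whenever it contains $\mathrm K_aB$, $j:B$, $\mathrm T_aB$ or $\mathrm JB$.
- (T3) Some equivalence relation on terms, with predicates that respect it, verifies exactly those atomic formulae of $S$ that are in $\tau$.
- (T4) If $j:B\in S$ and $B\in e_\tau(j)$, then $j:B\in\tau$. If $\mathrm JB\in S$ and $B\in e_\tau(j)$ for some $j$, then $\mathrm JB\in\tau$.

For subsets of $S$, write $\tau\sim_a\tau'$ if they contain the same formulae of the forms $\mathrm K_aB$ and $\mathrm T_aB$. An *$a$-term* is a term whose free new variables are all of the form $x_{\mathrm T_aB}$.

**Definition 8 (Coherence).** A set $Q$ of types is *coherent* if the following hold for all $\tau\in Q$.

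- (C1) If $\mathrm K_aB\in S\setminus\tau$, then $B\notin\tau'$ for some $\tau'\in Q$ with $\tau'\sim_a\tau$.
- (C2) If $\mathrm T_aB\in S\setminus\tau$, then for every $a$-term $j$ we have $B\notin e_{\tau'}(j)$ for some $\tau'\in Q$ with $\tau'\sim_a\tau$.

The restriction to $a$-terms matters. An agent may know that another agent has a justification without knowing which one it is.

**Lemma 7.** *In any model, the sets $\tau_w=\{B\in S\mid w\Vdash B\}$ form a coherent set of types.*

*Proof.* Call a substitution $\sigma$ *suitable for $w$* if it moves only variables $x_X$ with $X\in\tau_w$, and $w\Vdash x_X\sigma:B$ whenever such an $X$ has body $B$. One exists, by the truth clause for $X$ and the reflexivity of $R_a$.

For suitable $\sigma$, Lemmas 1 and 2 show that $j\mapsto\{B\mid w\Vdash j\sigma:B^{\mathrm{id},\sigma}\}$ is an evidence function. It satisfies the conditions defining $e_{\tau_w}$, because $\sigma$ fixes the indices of $A_0$. Consequently

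$$B\in S\cap e_{\tau_w}(j)\quad\text{implies}\quad w\Vdash j\sigma:B.\tag{3}$$

This gives (T4). Conditions (T1)–(T3) are immediate. So is (C1), since $wR_av$ implies $\tau_w\sim_a\tau_v$.

For (C2), let $\mathrm T_aB\in S$, and suppose that an $a$-term $j$ has $B\in e_{\tau_v}(j)$ for all $v$ with $wR_av$. For each $X=\mathrm T_aC\in\tau_w$, choose $k_X$ with $w\Vdash\mathrm K_a\,k_X:C$. For each such $v$, there is then a suitable $\sigma_v$ that sends each of these $x_X$ to $k_X$. As $j$ is an $a$-term, $j\sigma_v$ is the same term $k$ for all $v$. By (3), $w\Vdash\mathrm K_a\,k:B$, so $\mathrm T_aB\in\tau_w$. ∎

**Lemma 8.** *If $Q$ is coherent and non-empty, there is a model with at most $4^n$ states in which every member of $Q$ is $\tau_w$ for some state $w$.*

*Proof.* Each witness will have two possible names, and only its owner will know which is in use. For $\epsilon\subseteq\mathcal X$, let $\pi_\epsilon$ be the substitution that exchanges $x_X$ and $x'_X$ for each $X\in\epsilon$.

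Take the plain model whose states are the pairs $(\tau,\epsilon)$ with $\tau\in Q$ and $\epsilon\subseteq\mathcal X$. Put

$$(\tau,\epsilon)\,R_a\,(\tau',\epsilon')\quad\text{iff}\quad\tau\sim_a\tau'\text{ and }\epsilon\sim_a\epsilon',$$

$$E_{(\tau,\epsilon)}(j)=\{B\mid B^{\mathrm{id},\pi_\epsilon}\in e_\tau(j\pi_\epsilon)\},$$

and interpret identity and the predicates by (T3). By Lemma 2 this is a model. For $B\in S$, we have $B\in E_{(\tau,\epsilon)}(j)$ iff $B\in e_\tau(j\pi_\epsilon)$.

We show by induction that a formula of $S$ is true at $(\tau,\epsilon)$ iff it is in $\tau$. Atoms and connectives follow from (T3) and (T1). The case $\mathrm K_aB$ follows from (T2) and (C1), keeping $\epsilon$ fixed for the counterexample. The cases $j:B$ and $\mathrm JB$ follow from (T2), (T4) and the definition of $e_\tau$, since $\pi_\epsilon$ permutes the terms and fixes the indices of $A_0$.

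Let $X=\mathrm T_aB\in\tau$, and put $j=x_X\pi_\epsilon$. At each $R_a$-successor $(\tau',\epsilon')$ we have $X\in\tau'$, $B\in\tau'$ and $j\pi_{\epsilon'}=x_X$. So $j:B$ is true there, and $X$ is true at $(\tau,\epsilon)$.

Conversely, let $\mathrm T_aB\in S$, let $(\tau,\epsilon)\Vdash\mathrm K_a\,j:B$, and put $k=j\pi_\epsilon$. Then $B\in e_{\tau'}(k)$ for all $\tau'\in Q$ with $\tau'\sim_a\tau$. By (2), no primed variable is free in $k$.

Suppose that $x_Y$ is free in $k$ for some $Y$ not of the form $\mathrm T_aC$. Let $\epsilon'$ differ from $\epsilon$ exactly on $Y$. Then $(\tau,\epsilon')$ is an $R_a$-successor, so $B\in e_\tau(j\pi_{\epsilon'})$. But $x'_Y$ is free in $j\pi_{\epsilon'}$, contradicting (2). Thus $k$ is an $a$-term, and (C2) gives $\mathrm T_aB\in\tau$. ∎

We now add quantifiers.

**Lemma 9.** *Let $A=\exists\bar\xi.B$ with $B$ quantifier-free, and let $D$ be a finite non-empty set of terms containing the arguments of $A$. Let $A_D$ be the disjunction of the formulae $B[\bar d/\bar\xi]$ with $\bar d$ from $D$. Then $A$ is valid iff $A_D$ is. A countermodel to $A_D$ yields a countermodel to $A$ with the same states and domain $D$.*

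*Proof.* Clearly $A_D$ implies $A$. Given a countermodel to $A_D$, choose a map $f$ from terms to $D$ that fixes $D$.

Keep the states and relations, and take $U=D$ and $I=f$. At each state, let identity and the predicates hold of the tuples from $D$ of which they held before. Put $E'_w(j)=\{C\mid C^f\in E_w(j)\}$. Lemma 2 gives (E1)–(E3), and (M1) is inherited. Condition (M2) holds because $f(t)=f(s)$ implies $C[t/\xi]^f=C[s/\xi]^f$.

By induction on rank, a quantifier-free $C$ is true at a state of the new model iff $C^f$ was true there in the old one. Every $B[\bar t/\bar\xi]^f$ is a disjunct of $A_D$. So $A$ is false where $A_D$ was false. ∎

A *$\forall^*\exists^*$ formula* has the form $\forall\bar\eta\,\exists\bar\xi.B$, where $B$ is quantifier-free and may nest $\mathrm K$, $\mathrm T$, $\mathrm J$ and justifications freely.

**Theorem 3 (Completeness for finite models).** *An underivable $\forall^*\exists^*$ formula of length $n$ is false in a model with at most $n$ objects and $2^{2^{O(n\log n)}}$ states. If it is quantifier-free, $4^n$ states suffice.*

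*Proof.* Replace $\bar\eta$ by distinct unused variables. The resulting formula $A$ is underivable, by ($\forall$I), and hence invalid, by Theorem 2. Any countermodel to $A$ refutes the original formula.

Let $D$ be the set of arguments of $A$, or a singleton if there are none. Then $A_D$ is invalid and has length $2^{O(n\log n)}$. If there are no quantifiers, $A_D=A$. Apply Lemmas 7 and 8 to $A_D$, and then Lemma 9. ∎

## 5 Reasoning about Computational Trust

### 5.1 Related work: knowing a justification

Our clause for $\mathrm T_a$ is essentially the clause for *knowing why* of Xu, Wang and Studer [5], who give complete propositional axiomatisations. Their canonical states record each agent's choice of witnesses, and the component $\epsilon$ in Lemma 8 is a finite version of that device. Wei [6] adds grades of explanation, proves strong completeness using an infinitary rule, and shows decidability for bounded grades. Neither language contains formulae $j:A$, identity or individual quantifiers. Our lower bounds rest on the interaction between trust and explicit formulae $j:A$.

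Quantification over justifications was studied by Fitting [7]. Completeness for first-order justification logics with other languages and semantics is proved by Fitting and Salvatore [8] and by Yavorskaya and Popova [9].

The non-compactness of substitutional quantification is well known [10], and ω-completeness goes back to Henkin [2] and Orey [3]. Our contexts are Goldblatt's admissible forms [4]. Lemma 6 uses the familiar method of moving a rule across a modality by means of its converse, as in [11].

Least evidence functions are a standard tool for decidability [12, 13], and the elimination of types is due to Pratt [14]. Finding one term that works at several states resembles inhabitation in combinatory logic with intersection types. That problem was related to tree automata by Rehof and Urzyczyn [15], and higher exponential bounds appear in [16]. Our lower bound is a version for trees of the idea of Barceló, Libkin and Reutter [17]. They prove EXPSPACE-completeness for the existence of a word accepted under all valuations of a parameterised expression. We know of no earlier complexity classification for a logic with both explicit justifications and an operator like $\mathrm T_a$.

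### 5.2 Theories of computation

The rule (XE) preserves the intended reasoning about trust.

**Example 1.** The central inference of [1] is $\mathrm T_a(s\doteq u),\ \mathrm T_aP(s)\Rightarrow\mathrm T_aP(u)$. Assume $\mathrm K_a\,y:s\doteq u$ and $\mathrm K_a\,x:P(s)$ for distinct fresh $x,y$. Remove $\mathrm K_a$, apply the rule for justified identities, and use necessitation to get $\mathrm K_a\,x:P(u)$. Then (XI) gives $\mathrm T_aP(u)$, and two applications of (XE) discharge the assumptions.

The same pattern derives $\mathrm T_aA\Rightarrow\mathrm K_a\mathrm T_aA$. Hence Genco's extended necessitation rule, which allows trust formulae among the hypotheses, is derivable.

**Example 2.** The user of the Introduction satisfies $\mathrm K_a(x:P(t)\vee y:P(t))$, from which $\mathrm K_a\mathrm JP(t)$ follows. Take two indistinguishable states at which $P(t)$ is true, with evidence generated by $x:P(t)$ at one and by $y:P(t)$ at the other. This model shows that $\mathrm T_aP(t)$ does not follow.

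Genco describes computation by the theories $\Sigma_\mapsto$ and $\Sigma_{\mapsto^*}$ of one-step and many-step β-reduction, and by the theory $\Sigma_{\lambda=}$ of the corresponding identities. He also uses theories $\Sigma_{\mathrm P\lambda=}$ of identities generated from a specification of probabilistic programs. We take probabilities to be coded by closed terms.

**Corollary 2.** *Let $\Sigma$ be a finite union of sets of the following kinds: finite sets, $\Sigma_\mapsto$, $\Sigma_{\mapsto^*}$, $\Sigma_{\lambda=}$, and theories $\Sigma_{\mathrm P\lambda=}$ generated from finite specifications. Each set may be uniformly prefixed by a string of operators $\mathrm K_a$, $\mathrm T_a$ and $\mathrm J$. Then there is a cofinite set $Z$ of variables such that, for all $A$, $\Sigma\vDash A$ iff $\Sigma\vdash_ZA$. If $\Sigma$ is recursively enumerable, so is its set of consequences.*

*Proof.* Let $Z$ consist of the variables absent from the finite sets and the specifications. Generating $\Sigma_{\mathrm P\lambda=}$ introduces no free variables, so $Z$-substitutions fix its members, as well as those of the finite sets. The other three theories are closed under all substitutions, because $t\to_\beta s$ implies $t\sigma\to_\beta s\sigma$. Prefixing and unions preserve being $Z$-schematic. Apply Theorem 2, and note that derivations for $\vdash_Z$ are finite. ∎

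### 5.3 The complexity of trust

Condition (C2) ranges over infinitely many terms. The next lemma makes it decidable. It uses the notation of Section 4.3.

**Lemma 10.** *Conditions (T1)–(T4) can be checked in polynomial time. Given types $\tau_1,\dots,\tau_p$, an agent $a$ and $B\in S$, one can decide in time $2^{O(pn)}$ whether some $a$-term $j$ has $B\in e_{\tau_i}(j)$ for all $i$.*

*Proof.* See the Appendix. ∎

For the lower bounds, a justification will encode a computation, and each epistemic state will check one tape cell.

**Lemma 11.** *Validity is 2EXPTIME-hard for quantifier-free formulae and 3EXPTIME-hard for formulae $\exists\bar\xi.B$ with $B$ quantifier-free. Both bounds hold with one agent, one occurrence of $\mathrm T_a$, and no occurrence of $\doteq$, $!$, $\lambda$ or $\mathrm J$.*

*Proof.* See the Appendix. ∎

**Theorem 4 (Complexity).** *Derivability in $\mathsf{GT}$, equivalently validity, is*

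1. *2EXPTIME-complete for quantifier-free formulae;*
2. *3EXPTIME-complete for $\forall^*\exists^*$ formulae;*
3. *PSPACE-complete for quantifier-free formulae without $\mathrm T$, for any fixed number of at least two agents.*

*Proof.* The lower bounds in 1 and 2 are Lemma 11.

By Lemmas 7 and 8, a quantifier-free $A_0$ is invalid iff some coherent set has a member that omits $A_0$. Start with all types, of which there are at most $2^n$. Repeatedly delete a type that violates (C1) or (C2) relative to the current set. A type satisfying these conditions relative to a set also satisfies them relative to any superset. So no member of a coherent set is ever deleted, and the procedure ends with the greatest coherent set. Each test takes time $2^{2^{O(n)}}$ by Lemma 10. This proves 1.

For 2, apply this procedure to the exponentially long formula $A_D$ from the proof of Theorem 3. For 3, see the Appendix. ∎

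Part 3 covers the original quantifier-free language and the weaker attitude $\mathrm K_a\mathrm JA$. By the time hierarchy theorem, requiring one justification for all states makes quantifier-free reasoning strictly harder.

## Appendix

**Proof of Lemma 10.** Fix $\tau\subseteq S$. Let $g(j)\subseteq S$ be the set of formulae that the two defining conditions of $e_\tau$ assign directly to $j$.

*Evidence for a fixed identity relation.* Let $\equiv$ be an equivalence relation on terms. For a set $Y$ of formulae, let $[Y]$ be its closure under replacing exposed arguments by equivalent terms. Define

$$\begin{aligned}
e^\equiv(j)&=[g(j)]\qquad\text{if $j$ is a variable or an abstraction},\\
e^\equiv(jk)&=[\,g(jk)\cup\{C\mid B\to C\in e^\equiv(j),\ B\in e^\equiv(k)\}\,],\\
e^\equiv(!j)&=[g(!j)]\cup\{j:B\mid B\in e^\equiv(j)\}.
\end{aligned}$$

A formula $j:B$ has no exposed arguments, so all these sets are closed under $[\cdot]$. By induction, each of their members is in $[S]$ or has the form $k:B$.

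Suppose that $B\to C\in e^\equiv(j)$ and $B\in e^\equiv(k)$. Then $B\to C\in[\{B'\to C'\}]$ for some $B'\to C'\in S$. It follows that $B'\to C'\in e^\equiv(j)$, $B'\in e^\equiv(k)$ and $C\in[\{C'\}]$. Also, $j:B\in S$ implies $B\in S$. Therefore $d(j)=e^\equiv(j)\cap S$ satisfies the displayed recursion with every set intersected with $S$.

Define a product, monotone in both arguments, by

$$Y\cdot Y'=S\cap[\{C\mid B\to C\in Y,\ B\in Y'\}].$$

Let $L$ consist of the variables $x_X$, the indices $j$ of $A_0$ and the terms $!j$ for these indices, closed under passing from $kl$ to $k$ and $l$, and from $!k$ to $k$. The set $L$ has polynomial size and does not depend on $\tau$. The recursion computes $d$ on $L$ in polynomial time, and it shows that:

- $d(kl)\supseteq d(k)\cdot d(l)$, with equality if $kl\notin L$;
- $d(j)=\emptyset$ if $j\notin L$ is not an application.

Thus $\bigcup_jd(j)$ is the least $Y\supseteq\bigcup_{j\in L}d(j)$ with $Y\cdot Y\subseteq Y$. This set is also computable in polynomial time.

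*Finding the identity relation.* Start with syntactic identity as $\equiv$. Repeatedly enlarge it to the equivalence relation generated by it and the identities in $\bigcup_jd(j)$. Each proper enlargement uses a new identity from $S$, so there are at most $n$ of them.

By induction on the rounds, $\equiv$ is generated by identities justified in $e_\tau$, and hence $e^\equiv(j)\subseteq e_\tau(j)$ for all $j$. At the end, each identity in $e^\equiv(k)$ lies in $[\{t\doteq s\}]$ for some $t\doteq s\in d(k)$, so its two sides are equivalent. Then $e^\equiv$ satisfies (E3), as well as (E1) and (E2), and therefore equals $e_\tau$.

This checks (T4) in polynomial time. For (T3), form the equivalence relation generated by the identities in $\tau$, close the atoms of $\tau$ under it, and check that no other atom of $S$ results. Conditions (T1) and (T2) are checked directly.

*Several types.* Let $d_i(j)=e_{\tau_i}(j)\cap S$, and call $(d_1(j),\dots,d_p(j))$ the *profile* of $j$. Start with the tuple of empty sets and the profiles of the $a$-terms in $L$. Close this set under componentwise product, using in component $i$ the final relation $\equiv$ for $\tau_i$. The resulting set $\mathcal D$ has at most $2^{pn}$ members and is computed in time $2^{O(pn)}$.

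An application is an $a$-term iff both its components are. By the two properties above and induction on terms, $\mathcal D$ contains the profile of every $a$-term. By monotonicity, every member of $\mathcal D$ is componentwise included in the profile of some $a$-term. So the required term exists iff some member of $\mathcal D$ contains $B$ in every component. ∎

**Proof of Lemma 11.** Consider an alternating Turing machine with initial state $q_0$ and two transition functions

$$\delta_d(q,c)=(q',c',\mu),\qquad d\in\{0,1\},\quad \mu\in\{-1,1\}.$$

Say that $H\subseteq\{0,1\}$ *fits* $q$ if $q$ is universal and $H=\{0,1\}$, or $q$ is existential and $|H|=1$, or $q$ is accepting and $H=\emptyset$.

We ask whether a given machine has a finite accepting computation tree on an initially blank circular tape with $2^m$ cells. For $s(n)\ge\log n$, alternating space $s(n)$ equals deterministic time $2^{O(s(n))}$ [18], and an input can be written by the finite control. So this problem is 2EXPTIME-hard when $m$ is given in unary. It is 3EXPTIME-hard when $m=2^\ell-1$ and $\ell$ is given in unary.

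*Trees.* Take distinct variables as *letters*: $\mathsf b_0$ and $\mathsf b_1$ of arity 1, and $\mathsf g_{q,c,H}$ of arity $|H|$ whenever $H$ fits $q$. A *tree* is a term $\mathsf f\,j_1\cdots j_l$, where $\mathsf f$ is a letter of arity $l$ and the $j_i$ are trees.

A *block* is a chain of $m$ letters $\mathsf b_u$ followed by a letter $\mathsf g_{q,c,H}$. It represents a step in state $q$ that reads $c$. The chain gives the head address in binary, least significant digit first. The children, indexed by $H$, represent the following steps.

*Automata.* For each $h=\sum_{i<m}h_i2^i<2^m$, we define a top-down tree automaton $\mathcal A_h$. Its states are pairs $(r,i)$, where $0\le i\le m$ and

$$r=(q,c,\kappa,\phi),\qquad\kappa\in\{-1,0,1,\star\},\quad\phi\in\{0,1\}.$$

Here $q$ is the expected machine state and $c$ is the content of cell $h$. The component $\kappa$ is a carry, with $\star$ meaning that no check is pending. The flag $\phi$ records whether the address read so far agrees with $h$. The initial state is $(r_\ast,0)$, where $r_\ast=(q_0,\text{blank},\star,1)$.

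For $u,b\in\{0,1\}$, write $r\xrightarrow{u,b}r'$ if $r'=(q,c,\kappa',\phi')$, where:

- $\phi'=1$ iff $\phi=1$ and $u=b$;
- either $\kappa=\kappa'=\star$, or both are numbers and $b+\kappa=u+2\kappa'$.

For $i<m$, the automaton in state $(r,i)$ can read $\mathsf b_u$ and pass to $(r',i+1)$ when $r\xrightarrow{u,h_i}r'$.

In state $(r,m)$, it can read $\mathsf g_{q,c',H}$ provided that $\phi=0$ or $c'=c$. It then sends $(r_d,0)$ to each child $d\in H$. Writing $\delta_d(q,c')=(q_d,c_d,\mu_d)$, we put

$$r_d=(q_d,c_d,\mu_d,1)\ \text{ if }\phi=1,\qquad r_d=(q_d,c,\star,1)\ \text{ if }\phi=0 .$$

A tree is accepted if these transitions can be carried out down to all its leaves.

Starting from a numerical carry $\kappa$, the carry equations can be satisfied exactly when the address read is $h+\kappa$ modulo $2^m$. At the last letter of a block, $\phi=1$ exactly when the block has address $h$. So $\mathcal A_h$ accepts a tree iff the tree is made of blocks and:

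- the machine states follow the transition functions, starting from $q_0$;
- each child $d$ of a block with address $h$ has address $h+\mu_d$ modulo $2^m$;
- each block with address $h$ reads the symbol last written at $h$ on its branch, or a blank if there is none.

These conditions, for all $h$ together, say that the tree is an accepting computation tree. The starting address is immaterial, because the tape is circular and blank. Thus the machine accepts iff some tree is accepted by every $\mathcal A_h$.

*Formulae.* Let $\ell$ be least with $m<2^\ell$. For $i\le m$, let $\bar\imath$ be its $\ell$-digit binary expansion, most significant digit first, written with two fixed variables $\mathbf 0$ and $\mathbf 1$. Take $\ell$-ary predicates $\mathrm{Bit}$ and $P_r$. Write $\mathrm{Bit}^1$ for $\mathrm{Bit}$ and $\mathrm{Bit}^0$ for $\neg\mathrm{Bit}$.

Let $\Delta$ contain, for each $i<m$ and each $r\xrightarrow{u,b}r'$, the formula

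$$\mathrm K_a\Big(\mathrm{Bit}^b(\bar\imath)\to\mathsf b_u:\big(P_{r'}(\overline{i+1})\to P_r(\bar\imath)\big)\Big).\tag{4}$$

For each transition from $(r,m)$ on a letter $\mathsf g$, with children receiving $r_1,\dots,r_l$ in order, let it also contain

$$\mathrm K_a\ \mathsf g:\big(P_{r_1}(\bar 0)\to\dots\to P_{r_l}(\bar 0)\to P_r(\bar m)\big).\tag{5}$$

We claim that $\Delta\vDash\mathrm T_aP_{r_\ast}(\bar0)$ iff some tree is accepted by every $\mathcal A_h$.

Suppose that $j$ is such a tree, that $w$ verifies $\Delta$, and that $wR_av$. Define $h$ by $h_i=1$ iff $v\Vdash\mathrm{Bit}(\bar\imath)$. By induction on trees and the application rule, $v\Vdash k:P_r(\bar\imath)$ whenever $\mathcal A_h$ accepts $k$ from $(r,i)$. Hence $v\Vdash j:P_{r_\ast}(\bar0)$. The term $j$ does not depend on $v$, so $w\Vdash\mathrm T_aP_{r_\ast}(\bar0)$.

Conversely, take the plain model whose states are the numbers $h<2^m$, with $R_a$ total and identity syntactic. Let every $P_r$ hold of all tuples, and let $\mathrm{Bit}(\bar\imath)$ hold at $h$ iff $h_i=1$, for $i<m$. Let $E_h$ be generated by the justification formulae in (5) and by those in (4) with $b=h_i$. Every state verifies $\Delta$. If the entailment holds, some term $j$ therefore has $P_{r_\ast}(\bar0)\in E_h(j)$ for all $h$.

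Consider a member of $E_h(k)$ that is not itself a justification formula. By induction on the generation of $E_h$, we have $k=\mathsf f\,k_1\cdots k_l$ for a letter $\mathsf f$, and the member results from a generator assigned to $\mathsf f$ by deleting its first $l$ antecedents. These antecedents belong to $E_h(k_1),\dots,E_h(k_l)$, respectively. In particular no identity is justified, so (E3) adds nothing.

It follows by induction on $k$ that $P_r(\bar\imath)\in E_h(k)$ only if $k$ is a tree accepted by $\mathcal A_h$ from $(r,i)$. So every $\mathcal A_h$ accepts $j$, and the claim is proved.

*Sizes.* When $m$ is given in unary, $\bigwedge\Delta\to\mathrm T_aP_{r_\ast}(\bar0)$ is computable in polynomial time. This proves the first bound.

When $m=2^\ell-1$, the pairs $(\bar\imath,\overline{i+1})$ are exactly the instances over $D=\{\mathbf0,\mathbf1\}$ of the $\ell$ patterns

$$\big(\xi_1\cdots\xi_l\,\mathbf 0\,\mathbf 1^{\ell-l-1},\ \ \xi_1\cdots\xi_l\,\mathbf 1\,\mathbf 0^{\ell-l-1}\big),\qquad 0\le l<\ell .$$

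Using these patterns in (4) gives a set $\Delta'$ of polynomial size whose instances over $D$ form $\Delta$. By Lemma 9, the formula

$$\exists\bar\xi.\Big(\bigwedge\Delta'\to\mathrm T_aP_{r_\ast}(\bar0)\Big)$$

is valid iff $\Delta\vDash\mathrm T_aP_{r_\ast}(\bar0)$. This proves the second bound. ∎

**Proof of Theorem 4, part 3.** Validity in propositional S5 with a fixed number of at least two agents is PSPACE-complete [19]. Replacing its letters by atoms with distinct predicates gives the lower bound.

For the upper bound, let $A_0$ be quantifier-free and without $\mathrm T$. Let $S_0\subseteq S$ consist of the atomic formulae and the formulae $j:B$ and $\mathrm JB$. Conditions (T3) and (T4) depend only on $\tau\cap S_0$, and the proof of Lemma 10 checks them in polynomial time.

The usual translation of a circuit therefore gives, in polynomial time, a Boolean formula $\beta$ in letters $p_C$ for $C\in S_0$ and auxiliary letters. Its satisfying valuations project exactly onto the subsets of $S_0$ satisfying (T3) and (T4). The set $S_0$ itself satisfies both conditions, so some satisfying valuation $\nu$ makes every $p_C$ true.

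Define a translation that commutes with the connectives and with $\mathrm K_a$ by

$$C^\circ=p_C\ \text{ for atomic }C,\qquad(j:B)^\circ=p_{j:B}\wedge B^\circ,\qquad(\mathrm JB)^\circ=p_{\mathrm JB}\wedge B^\circ .$$

Then $A_0$ has a countermodel iff $A_0^\circ$ has an S5 countermodel in which $\beta$ holds everywhere. From left to right, make $p_C$ true at $w$ iff $C\in\tau_w$, and use Lemma 7 to choose the auxiliary values. From right to left, let $\tau=\{C\mid p_C\text{ is true at }w\}$, and build a plain model by giving $w$ the interpretation from (T3) and the evidence function $e_\tau$. In both directions, induction shows that $B$ and $B^\circ$ agree at every state for all $B\in S$.

Finally, replace each $p_C$ in $A_0^\circ$ by $\beta\to p_C$. Where $\beta$ holds, this changes nothing. Where $\beta$ fails, it has the effect of replacing the valuation by $\nu$. The resulting formula has polynomial size, and it is valid in S5 iff $A_0$ is valid. ∎
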